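# The worst-case number of axis-parallel ellipsoids in conic approximation to binary quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The conic approximation algorithm of Zhou, Fang and Xing covers a complementarity set by axis-parallel ellipsoids and solves one semidefinite program for each of them. This paper asks how many such ellipsoids a binary quadratic program in $n$ variables requires when they may be chosen with full knowledge of the instance. For a sufficiently small error $\epsilon$, relative to the range of the objective, and for $n\ge\epsilon^{-1/2}$, the worst-case number is shown to be $2^{(1-\eta)n}$, where $\eta$ equals $\epsilon^{1/4}$ up to powers of $\ln(1/\epsilon)$. The lower bound holds for weighted MAX-CUT. It also applies to branch-and-bound with arbitrary convex branching and the basic semidefinite bound. The upper bound is an existence result, based on a structure theorem for quadratic functions with many nearly optimal vertices. Two examples show that an exact bound can require $\frac12\binom{n}{n/2}$ ellipsoids, and that branching on variables with the basic semidefinite bound cannot attain the exponent $1/4$.

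**Keywords** Conic approximation · Binary quadratic programming · Ellipsoidal cover · Lower bound

**Mathematics Subject Classification** 90C20 · 90C22 · 90C60

## 1 Introduction

Binary quadratic programs form a basic class of quadratic programs with linear complementarity constraints. We write them as

$$V^*=\min\ q(x)=x^TQx+f^Tx+c_0\quad\text{s.t. } x\in\Omega_n=\{-1,1\}^n, \tag{BQP}$$

where $Q$ is real symmetric. The feasible set is described by $\mathbf 1+x\ge0$, $\mathbf 1-x\ge 0$ and the complementarity constraint $n-|x|^2\le0$. Errors are measured against the range $\Delta=\max_{\Omega_n}q-V^*$. For MAX-CUT with nonnegative weights, this gives the usual relative error.

The following notation is used. The Euclidean norm is $|\cdot|$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\sigma_j$ denotes the $j$-th singular value. The submatrix of $M$ with rows $I$ and columns $J$ is $M_{IJ}$. The *density* of $S\subseteq\Omega_m$ is $|S|/2^m$. The letters $c,C$ denote positive absolute constants that may change from line to line. For a quadratic function $p$ and $Y=\begin{bmatrix}1&x^T\\x&X\end{bmatrix}$, the number $p[Y]$ is obtained by substituting $X$ for $xx^T$.

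Building on [14, 17], Zhou, Fang and Xing [19] cover the feasible set by *axis-parallel ellipsoids* $H=\{h\le0\}$, where $h(x)=\sum_i\alpha_i(x_i-\beta_i)^2-1$ and all $\alpha_i>0$. For (BQP), the value of their relaxation is the smallest of the numbers

$$V(H)=\inf\{q[Y]:\ Y\succeq0,\ \operatorname{tr}X\ge n,\ h[Y]\le0\};$$

see [19, Theorem 9]. Each iteration enlarges the cover by at most one ellipsoid. Their worst-case iteration bound grows like $\epsilon^{-n}$, while their experiments need far fewer iterations than the branch-and-bound methods based on [1, 3].

Let $N(q,\epsilon)$ be the least number of axis-parallel ellipsoids that cover $\Omega_n$ and all satisfy $V(H)\ge V^*-\epsilon\Delta$. No partition rule that keeps $\Omega_n$ covered can reach this accuracy in fewer than $N(q,\epsilon)$ iterations. Thus $N(q,\epsilon)$ limits how far the method can be improved.

Several related lower bounds are known. Jeroslow [9] treated branching on variables. Dadush and Tiwari [6] and Dey et al. [7] obtained $2^n/n$ and $2^n$ leaves for general disjunctions. These results concern linear programming bounds, and the last two use a polytope with exponentially many facets. Lower bounds on the size of semidefinite relaxations [11, 13] concern feasible regions chosen before the objective, whereas our covers depend on it. Eisenbrand et al. [8] count axis-parallel ellipsoids that cover a solid cube within a slightly larger one, with no objective involved. Axis-parallel ellipsoidal relaxations of integer quadratic programs also appear in [2]. We know of no earlier result that determines the dependence on $\epsilon$ for instance-dependent covers or trees with semidefinite bounds.

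In this paper we prove that, for sufficiently small $\epsilon>0$ and all $n\ge\epsilon^{-1/2}$,

$$2^{\left(1-C\epsilon^{1/4}\ln^{7/2}(1/\epsilon)\right)n}\ \le\ \max_q N(q,\epsilon)\ \le\ 2^{\left(1-c\,\epsilon^{1/4}\ln^{-3/4}(1/\epsilon)\right)n}. \tag{1}$$

The upper bound allows arbitrary real coefficients. It asserts that a cover exists, not that the algorithm of [19] finds it. Its main step shows that a quadratic function which is nearly minimal on an $e^{-\delta n}$ fraction of the vertices is, on a constant fraction of the variables, close to a convex function of rank $O(\delta n)$ after a change of diagonal. This resembles inverse theorems for the quadratic Littlewood–Offord problem [12], which treat polynomially small probabilities at an arbitrary level. Working near the minimum lets us treat exponentially small ones.

Section 2 relates ellipsoids to convex extensions of the objective. Section 3 proves the two bounds in (1). Section 4 gives examples on exact bounds and on branching on variables, and Sect. 5 concludes.

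## 2 Conic relaxation and convex extensions

A *convex extension* of $q$ is a function $p(x)=q(x)+\sum_id_i(x_i^2-1)$ with $Q+D\succeq0$, where $D=\operatorname{Diag}(d)$. These are the reformulations used in [1]. If $\xi$ is a random vertex with mean $y$, then

$$p(y)=\mathbb E\,q(\xi)-\mathbb E\,(\xi-y)^T(Q+D)(\xi-y). \tag{2}$$

For $y\in[-1,1]^n$, let $\tilde q(y)$ be the minimum of $q[Y]$ over $Y\succeq0$ with $x=y$ and all $X_{ii}=1$. This is the basic semidefinite bound at $y$. We have

$$\tilde q(y)=q(y)+\min\{Q\cdot Z: Z\succeq0,\ Z_{ii}=1-y_i^2\}=\sup_p\,p(y), \tag{3}$$

where $p$ ranges over convex extensions. The second equality is semidefinite duality, the problem in $D$ being strictly feasible.

Call $S\subseteq\Omega_n$ *$\gamma$-certified* if $\tilde q\ge\gamma$ on $\operatorname{conv}S$. Subsets of a $\gamma$-certified set are $\gamma$-certified.

**Lemma 1** *If $H$ is an axis-parallel ellipsoid with $V(H)\ge\gamma$, then $H\cap\Omega_n$ is $\gamma$-certified.*

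*Proof* When all $X_{ii}=1$, we have $\operatorname{tr}X=n$, and $h[Y]$ is an affine function of $x$ that agrees with $h$ on $\Omega_n$. So every such $Y\succeq0$ with $x\in\operatorname{conv}(H\cap\Omega_n)$ is feasible for $V(H)$. □

**Lemma 2** *If a convex extension $p$ satisfies $p\ge\gamma$ on $\operatorname{conv}S$, where $\emptyset\ne S\subseteq\Omega_n$, then some axis-parallel ellipsoid $H\supseteq S$ has $V(H)\ge\gamma$.*

*Proof* Let $y$ minimize $p$ on $\operatorname{conv}S$, and put $\ell(x)=\nabla p(y)^T(x-y)$. Then $\ell\ge0$ on $S$ and $p\ge\gamma+\ell$ on $\mathbb R^n$. Define

$$h(x)=\sum_i(d_i+t)(x_i^2-1)-\ell(x).$$

For large $t>0$, the set $\{h\le0\}$ is an axis-parallel ellipsoid containing $S$. The function $q-\gamma+h-t(|x|^2-n)=p-\gamma-\ell$ is nonnegative on $\mathbb R^n$. Hence every feasible $Y$ satisfies $q[Y]\ge\gamma-h[Y]+t(\operatorname{tr}X-n)\ge\gamma$. □

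*Remark 1* Our lower bounds count certified sets. They therefore also count the leaves of any branch-and-bound tree whose leaves are convex regions covering $\Omega_n$, provided that the bound used on a region is at most the infimum of $\tilde q$ over it. Cuts involving off-diagonal entries of $X$, such as triangle inequalities, are not covered.

*Remark 2* Some restriction on the ellipsoids is necessary. For large $t$, the single ellipsoid $\{t(|x|^2-n)\le q(x)-V^*\}$, which is generally not axis-parallel, gives an exact bound. Checking that it contains $\Omega_n$ is the original problem.

## 3 The number of ellipsoids for problem (BQP)

### 3.1 Lower bound for weighted MAX-CUT

We first construct a quadratic form that has many optimal vertices but is nonconvex on every moderately large set of coordinates.

**Lemma 3** *Let $b$ be a sufficiently large integer, and put $t=\lceil\ln b\rceil$, $r=112t^2$, $m=2r+2$ and $\lambda=1/(5000mb^2)$. There are a symmetric matrix $M$ of order $2b$ and a subspace $\mathcal L$ of codimension at most $r+1$ such that:*

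1. *$0\le M_{ij}\le4r$ for all $i,j$, and $x^TMx\ge0$ on $\Omega_{2b}$;*
2. *$u^TMu=0$ on $\mathcal L$, and $\mathcal L\cap\Omega_{2b}$ has density at least $(b+1)^{-(r+1)}$;*
3. *every principal submatrix of order $2m$ has an eigenvalue at most $-\lambda$.*

*Proof* By Hoeffding's inequality and a union bound, there are $w_1,\dots,w_b\in\Omega_r$ with $(w_i^Tw_j)^2\le6rt$ for $i\neq j$. Let $G_0=[w_1\cdots w_b]$ and $G=[G_0\ G_0]$. Let $\Xi$ be an $r\times2b$ matrix of independent standard normal variables, and put

$$M=2r\mathbf 1\mathbf 1^T+G^TG+\frac{G^T\Xi+\Xi^TG}{8b},\qquad \mathcal L=\{u:Gu=0,\ \mathbf 1^Tu=0\}.$$

By Chebyshev's inequality, all rows of $\Xi$ have $\ell_1$-norm at most $4b$, except with probability at most $r/(2b)$. When they do, the entries of $M$ lie in $[0,4r]$. Moreover, for $x\in\Omega_{2b}$,

$$x^TMx\ge\sum_j\left((Gx)_j^2-|(Gx)_j|\right)\ge0,$$

since $Gx$ is integral. This proves (1) of the lemma.

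The form clearly vanishes on $\mathcal L$. For a uniform vertex $(x',x'')$, the vectors $(G_0x',\mathbf 1^Tx')$ and $-(G_0x'',\mathbf 1^Tx'')$ are independent and identically distributed on at most $(b+1)^{r+1}$ values. They coincide with probability at least $(b+1)^{-(r+1)}$, which proves the second property.

For the third, every set of $2m$ indices contains a set $I$ of $m$ indices that are distinct modulo $b$. Let $G_I$ consist of these columns, and put $K=G_I^TG_I$. Then $\operatorname{tr}K=mr$ and $\|K\|_F^2\le7m^2rt$. The eigenvalues of $K$ that are at least $r/2$ sum to at least $mr/2$. By Cauchy–Schwarz there are at least $r/(28t)=4t$ of them.

Take $4t$ corresponding orthonormal left singular vectors $a_i$ of $G_I$, and $m/2$ orthonormal vectors $u_j\in\mathcal L$ supported on $I$. The $2tm$ numbers $a_i^T\Xi u_j$ are independent standard normal variables. They all lie in $[-\frac13,\frac13]$ with probability at most $e^{-2tm}\le b^{-2m}$. There are at most $(2b)^m$ sets $I$, so we can fix $\Xi$ satisfying the row bound such that this happens for no $I$.

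For each $I$ we thus obtain a unit vector $u\in\mathcal L$ and a right singular vector $w\perp u$ of $G_I$, both supported on $I$, with

$$u^TMu=0,\qquad |w^TMu|=\frac{|(Gw)^T\Xi u|}{8b}\ge\frac{\sqrt{r/2}}{24b}.$$

The compression of $M$ to their span has determinant at most $-r/(1152b^2)$ and norm at most $4rm$. Its smaller eigenvalue is therefore at most $-\lambda$. □

**Theorem 1** *For sufficiently small $\epsilon>0$ and $n\ge\epsilon^{-1/2}$, there is a MAX-CUT instance with nonnegative weights for which every cover of $\Omega_n$ by $(V^*-\epsilon\Delta)$-certified sets has at least $2^{(1-C\epsilon^{1/4}\ln^{7/2}(1/\epsilon))n}$ members. The same lower bound holds for $N(q,\epsilon)$.*

*Proof* In the notation of Lemma 3, take the largest $b$ with $320000\,rb^4\epsilon\le1$. It has order $\epsilon^{-1/4}\ln^{-1/2}(1/\epsilon)$. Put $g=\lfloor n/(2b)\rfloor$, so that $g\ge2b$. Let $Q$ be block diagonal with $g$ copies of $M$, padded by fewer than $g$ zero rows and columns, and let $q(x)=x^TQx$.

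The number $q(\mathbf 1)-q(x)$ is four times the weight of the cut $x$ for the edge weights $Q_{ij}\ge0$. Also $V^*=0$ and $0<\Delta\le16rb^2g$, whence $4\epsilon\Delta\le\lambda mg$.

Let $\mathcal Z$ be the set of vertices all of whose blocks lie in $\mathcal L$. Its density is at least $(b+1)^{-(r+1)g}$, and $q=0$ on it. Let $S\subseteq\mathcal Z$ be nonempty and $(-\epsilon\Delta)$-certified, with mean $y$. By (2) and (3), there is a diagonal $D$ with $P=Q+D\succeq0$ such that the average of $(x-y)^TP(x-y)$ over $S$ is at most $2\epsilon\Delta$. Hence

$$S'=\{x\in S:(x-y)^TP(x-y)\le\lambda mg\}$$

contains at least half of $S$.

By the third property in Lemma 3, each block has fewer than $2m$ indices with $d_i<\lambda$. Consider the vectors $u$ that vanish at these indices and on the padding, and whose blocks lie in $\mathcal L$. They form a subspace of codimension at most $3mg$, on which $u^TPu=u^TDu\ge\lambda|u|^2$. Thus $P$ has at most $3mg$ eigenvalues below $\lambda$. Since $P\succeq 0$, we get $P\succeq\lambda\Pi$ for an orthogonal projection $\Pi$ of corank at most $3mg$.

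Suppose that $S'$ realizes all sign patterns on a set $J$ of coordinates. Choose a random $\zeta\in S'$ that is uniform on these coordinates, and put $\Sigma=\mathbb E(\zeta-y)(\zeta-y)^T$. Then $\Sigma_{JJ}\succeq\mathrm{Id}$, so at least $|J|$ eigenvalues of $\Sigma$ are at least $1$. Consequently

$$\lambda mg\ge P\cdot\Sigma\ge\lambda(|J|-3mg),$$

that is, $|J|\le4mg$. The Sauer–Shelah lemma [16] now gives $|S'|\le(en/(4mg))^{4mg}\le b^{4mg}$.

Covering $\mathcal Z$ therefore takes at least $2^{n-1}(b+1)^{-5mg}$ certified sets. Finally, $mg\ln(b+1)\le Cn(\ln b)^3/b$, which gives the stated bound. Lemma 1 transfers it to $N(q,\epsilon)$. □

### 3.2 Upper bound for all binary quadratic programs

The plan is to cover the best $e^{-\delta n}$ fraction of the vertices one at a time. Every other vertex has some slack $T$. If $T$ is small, the objective has a structure that compensates for it.

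Throughout this subsection $\delta>0$ is below a small absolute constant, all matrices have order at most $n$, and

$$k=\delta n\ge2,\qquad\Lambda=\ln(1/\delta),\qquad T\ge\delta^4n,\qquad s=T\Lambda/k.$$

In particular $s\ge\delta^3$ and $T\le sn$.

A symmetric matrix $M$ is called *flat* if there is an affine function $a$ such that $\phi(x)=x^TMx+a(x)$ is nonnegative at all vertices and at most $T$ on a set of density at least $e^{-k}$. Flatness does not depend on the diagonal. It passes to principal submatrices, by fixing the other variables so as to maximize this density.

For real or complex matrices we use

$$\rho_s(M)=\sum_j\min\{1,\sigma_j(M)/s\}=\min_{M=M_1+M_2}\left(\operatorname{rank}M_1+\|M_2\|_*/s\right).$$

The equality follows from Weyl's inequality and truncation of the singular value decomposition. The quantity $\rho_s(M)$ does not increase when $s$ increases, when $M$ is multiplied by a contraction, or when a submatrix is taken. Also $\rho_s(M)\le2\rho_{2s}(M)$.

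The first lemma uses the classical coordinate-by-coordinate (Knothe–Rosenblatt) coupling.

**Lemma 4** *Let $U\subseteq\Omega_m$ have density at least $e^{-\kappa}$. Its mean $y$ satisfies $|y|^2\le2\kappa$. Moreover, there is a measurable $F:\mathbb R^m\to U$ such that, for a standard normal vector $g$, the matrix $\Phi=\mathbb E\,F(g)g^T$ has at most $50\kappa$ singular values below $1/2$.*

*Proof* Let $\xi$ be uniform on $U$ and $\mu_i=\mathbb E[\xi_i\mid\xi_1,\dots,\xi_{i-1}]$. The chain rule for relative entropy and Pinsker's inequality give $\sum_i\mathbb E\mu_i^2\le2\kappa$. This implies the first assertion.

Generate $\xi=F(g)$ by $\xi_i=\operatorname{sign}(g_i-\theta_i)$, where $\theta_i\in[-\infty,\infty]$ depends on $\xi_1,\dots,\xi_{i-1}$ and produces the conditional mean $\mu_i$. For $j>i$ we have $\Phi_{ij}=0$. For $j<i$ we have $\Phi_{ij}=\mathbb E\mu_ig_j$, so Bessel's inequality gives $\sum_{j<i}\Phi_{ij}^2\le\mathbb E\mu_i^2$.

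The signs of $\xi_i$ and $g_i$ differ when $g_i$ lies between $0$ and $\theta_i$. This event has conditional probability $|\mu_i|/2$, and the conditional mean of $|g_i|$ on it is at most $1$. Hence $|\Phi_{ii}-\sqrt{2/\pi}|\le\mathbb E|\mu_i|$. Altogether $\|\Phi-\sqrt{2/\pi}\,\mathrm{Id}\|_F^2\le4\kappa$. So at most $4\kappa/(\sqrt{2/\pi}-\frac12)^2\le50\kappa$ singular values are below $1/2$. □

The next proof combines decoupling, as in [5], with the extraction of a linear term familiar from Pisier's estimate for the $K$-convexity constant [15].

**Lemma 5** *If $Q$ is flat and $\|Q\|\le1$, then $\rho_s(Q_{AB})\le Ck$ for every partition $A\cup B$ of its indices.*

*Proof* Write $W=Q_{AB}$, $\rho=\rho_s(W)$ and $\phi(x,y)=\phi_1(x)+\phi_2(y)+2x^TWy$. We may assume $\rho\ge24k$.

Take independent uniform vertices $x^1,x^2$ on $A$ and $y$ on $B$. By Cauchy–Schwarz, the event $\mathcal E$ that $\phi(x^1,y)\le T$ and $\phi(x^2,y)\le T$ has probability at least $e^{-2k}$. Put $z=(x^1+x^2)/2$ and $u=(x^1-x^2)/2$. The set $A'=\{i:z_i=0\}$ is a uniformly random subset of $A$. Given $z$, the vector $u$ is a uniform vertex on $A'$. Let $W'=W_{A'B}$.

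Let $W=O_1\Sigma O_2^T$ be a compact singular value decomposition, and put $\widehat W=O_1\min(1,\Sigma/s)O_2^T$. This is $W/s$ multiplied on the right by a contraction. The diagonal entries $\alpha_i$ of $\widehat WO_2O_1^T$ lie in $[0,1]$ and sum to $\rho$. Thus

$$\rho_s(W')\ge\rho_1(\widehat W_{A'B})=\|\widehat W_{A'B}\|_*\ge\sum_{i\in A'}\alpha_i.$$

By Hoeffding's inequality, this sum is below $\rho/4$ with probability at most $e^{-\rho/8}\le e^{-3k}$. We can therefore fix $z$ with $\rho_s(W')\ge\rho/4$ and $\Pr(\mathcal E\mid z)\ge e^{-3k}$. Let $U$ and $U'$ be the sets of those $u$ and those $y$ that occur in $\mathcal E$ for this $z$. Both have density at least $e^{-3k}$.

The sum $\phi(z+u,y)+\phi(z-u,y)$ is nonnegative, and it is a function of $u$ plus a function of $y$. Its total over two pairs is therefore unchanged when their $y$-components are exchanged. Since it is at most $2T$ on $\mathcal E$, it is at most $4T$ on all of $U\times U'$. Hence $|\phi(z+u,y)-\phi(z-u,y)|\le4T$ there. Subtracting these differences for two values of $y$ gives

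$$|u^TW'(y-y^0)|\le2T\qquad(u\in U,\ y,y^0\in U'). \tag{4}$$

Let $F,\Phi$ and $F',\Phi'$ be given by Lemma 4 for $U$ and $U'$. Choose a contraction $O$ with $\operatorname{tr}(\Phi^TW'\Phi'O^T)=\|\Phi^TW'\Phi'\|_*$. Let $g,g'$ be jointly normal standard vectors with $\mathbb Egg'^T=O$, and let $g''$ be an independent standard normal vector. For $|\theta|\le1/2$ put

$$\psi(\theta)=\mathbb E\,F(g)^TW'\left(F'(\theta g'+\sqrt{1-\theta^2}\,g'')-y^0\right).$$

By (4), $|\psi|\le2T$. Let $F'_j$ be the Hermite component of $F'$ of degree $j$. Mehler's formula gives $\psi(\theta)=\sum_j\psi_j\theta^j$, where for $j\ge1$

$$\psi_j=\mathbb E\,F(g)^TW'F'_j(g'),\qquad|\psi_j|\le n.$$

Since $F_1'(g')=\Phi'g'$ and $\mathbb E[g'\mid g]=O^Tg$, we have $\psi_1=\|\Phi^TW'\Phi'\|_*$.

The truncation of $\psi$ at degree $d=\lceil6\Lambda\rceil$ is bounded on $[-\frac12,\frac12]$ by $2T+2^{-d}n\le3T$. Bernstein's inequality for polynomials then gives $\psi_1\le6dT$.

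Raise all singular values of $\Phi$ and $\Phi'$ that are below $1/2$ to $1/2$. The resulting matrices $\Phi_0,\Phi_0'$ have inverses of norm at most $2$, and each modification has rank at most $150k$. So $W'$ differs from $\Phi_0^{-T}(\Phi^TW'\Phi')\Phi_0'^{-1}$ by a matrix of rank at most $300k$. Therefore

$$\rho/4\le\rho_s(W')\le300k+24dT/s\le Ck.\qquad\square$$

We now pass from the off-diagonal blocks to the whole matrix.

**Lemma 6** *Let $Q$ be flat with zero diagonal and $\|Q\|\le1$. After deleting at most $Ck\Lambda$ indices, one can change the diagonal of $Q$ to obtain $M=L+E$, where $L,E$ are symmetric and, for an integer $r$ with $k\le r\le Ck$,*

$$\operatorname{rank}L\le r,\qquad\|L\|\le9,\qquad\|E\|\le s,\qquad\|E\|_*\le rs. \tag{5}$$

*Proof* Let $R$ range over the diagonal sign matrices. By Lemma 5, $\rho_s(Q-RQR)\le r_0$ for all $R$, where $k\le r_0\le Ck$. This inequality survives deleting indices, changing the diagonal and increasing $s$.

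Let $J\ge0$ be least with $2^Js\ge2$, so that $J\le C\Lambda$. Since $\|Q-RQR\|\le2$, we have $\|Q-RQR\|_*\le2^Jsr_0$. Averaging over $R$ gives $\rho_{2^Js}(Q)\le r_0$.

We descend through $\sigma=2^{J-1}s,\dots,s$, starting from $M=Q$. Suppose the current matrix satisfies $\rho_{2\sigma}(M)\le64r_0$. For real symmetric $K$ put $\mathcal G(K)=(\mathrm{Id}+\mathrm iK/\sigma)^{-1}$, which is a contraction. The resolvent identity gives

$$\|\mathcal G(K)-\mathcal G(K')\|_*\le2\rho_\sigma(K-K'). \tag{6}$$

Let $\Gamma$ be the diagonal part of $\mathcal G(M)$. Applying (6) to $M$ and $RMR$ and averaging yields $\|\mathcal G(M)-\Gamma\|_*\le2r_0$. Applying it to $M$ and $0$ yields $\sum_i|\Gamma_{ii}-1|\le256r_0$. Delete the at most $512r_0$ indices with $|\Gamma_{ii}|<1/2$, and denote the remaining submatrices by $M'$ and $\Gamma'$.

Let $R$ be $-1$ exactly on the deleted indices. Then $(M+RMR)/2$ is block diagonal, and $M'$ is one of its blocks. Comparing it with $M$ in (6), we get $\|\mathcal G(M')-\Gamma'\|_*\le4r_0$. Hence

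$$\mathcal G(M')=\Gamma'+E_1+E_2,\qquad\operatorname{rank}E_1\le16r_0,\quad\|E_2\|\le\tfrac14,\quad\|E_2\|_*\le4r_0.$$

We have $\|\Gamma'^{-1}\|\le2$ and $\|(\Gamma'+E_2)^{-1}\|\le4$. So $\mathcal G(M')^{-1}-\Gamma'^{-1}$ is the sum of a matrix of rank at most $16r_0$ and one of nuclear norm at most $32r_0$. Taking entrywise imaginary parts at most doubles the rank and does not increase the nuclear norm. Thus

$$\rho_\sigma\left(M'-\sigma\operatorname{Im}\Gamma'^{-1}\right)\le64r_0.$$

This completes the step, with a diagonal change of norm at most $2\sigma$.

In total we delete at most $512r_0J$ indices and change the diagonal by at most $8$. The final matrix has $\|M\|\le9$ and $\rho_s(M)\le r:=\lceil64r_0\rceil$. Let $L$ be its spectral part for the eigenvalues of modulus above $s$, and let $E=M-L$. □

The properties (5) pass to principal submatrices. We also need a covering fact. If $L$ is symmetric with rank at most $r$ and norm at most $9$, the vertices can be partitioned into at most $e^{3r\Lambda}$ *cells* such that

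$$|\mathbb E(\xi-y)^TL(\xi-y)|\le9\delta^4n \tag{7}$$

for every random vector $\xi$ with values in one cell and mean $y$. To see this, project onto the range of $L$, and cover the ball of radius $\sqrt n$ there by at most $(3/\delta^2)^r$ balls of radius $\delta^2\sqrt n$.

The next lemma shows that the low-rank part is almost convex. Its last step is the Gaussian truncation argument of Charikar and Wirth [4].

**Lemma 7** *Let $M=L+E$ be flat, have order at least $n/4$, and satisfy (5) with $r\le Ck$. Then a principal submatrix of $L$ of order at least $n/32$ has all eigenvalues at least $-\nu$, where $\nu=C\Lambda(s+\delta^2)$.*

*Proof* Since $\sum_i|L_{ii}|\le9r$, we may restrict to at least $n/8$ indices with $|L_{ii}|\le72r/n$. Let $\phi(x)=x^TMx+a(x)$ witness flatness on these indices, and put $p(x)=x^TLx+a(x)$. Then $|p-\phi|\le sn$ at all vertices.

For $y$ in the solid cube, $p$ is affine on the polytope of all $y'$ in that cube with $Ly'=Ly$. It is minimized there at an extreme point, which has at most $r$ coordinates in $(-1,1)$. Round these independently, preserving their means. This raises the expected value of $p$ by at most $72r^2/n$. Hence

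$$p\ge-C(s+\delta^2)n\quad\text{on the solid cube.} \tag{8}$$

Some cell for $L$ meets $\{\phi\le T\}$ in a set of density at least $e^{-k-3r\Lambda}$. Let $y$ be the mean of this set. By (7), $p(y)\le2sn+9\delta^4n$. By Lemma 4, $|y|^2\le Ck\Lambda$, so $I=\{i:|y_i|\le\frac12\}$ has at least $n/16$ elements. For $u\in[-1,1]^I$, extended by zeros, (8) gives

$$u^TLu=2\left(p(y+u/2)+p(y-u/2)-2p(y)\right)\ge-C(s+\delta^2)n. \tag{9}$$

Let $Z\succeq0$ be indexed by $I$, with all $Z_{ii}\le1$. Let $g$ be centered normal with covariance $Z$, and obtain $\bar g$ by clipping each coordinate to $[-\sqrt{8\Lambda},\sqrt{8\Lambda}]$. Then $\mathbb E|g-\bar g|^2\le\delta^4n$. By Cauchy–Schwarz and (9),

$$L_{II}\cdot Z\ge\mathbb E\,\bar g^TL_{II}\bar g-18\delta^2n\ge-C\Lambda(s+\delta^2)n.$$

The minimization over $Z$ is strictly feasible. By duality there is a diagonal $D\succeq0$ with $L_{II}+D\succeq0$ and $\operatorname{tr}D\le C\Lambda(s+\delta^2)n$. Keep the half of $I$ on which $D_{ii}$ is smallest. □

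The last tool is the column selection theorem of Kashin and Tzafriri, stated for Gram matrices.

**Lemma 8** ([10]; see [18, Theorem 4.2]) *If $K\succeq0$ has order $m$ and $1\le j\le m/4$ is an integer, then some principal submatrix of order $j$ has norm at most $C(j\|K\|+\operatorname{tr}K)/m$.*

**Theorem 2** *For sufficiently small $\epsilon>0$ and $n\ge\epsilon^{-1/2}$, every instance of (BQP) satisfies $N(q,\epsilon)\le2^{(1-c\epsilon^{1/4}\ln^{-3/4}(1/\epsilon))n}$.*

*Proof* If $\Delta=0$, a constant is a convex extension and one ellipsoid suffices. Otherwise, shift and scale $q$ so that $V^*=0$ and $\Delta=n/4$.

Let $Q^0$ be the off-diagonal part of $Q$. The multilinear extension $q^0$ of $q$ takes values in $[0,\Delta]$ on the solid cube, and $x^TQ^0x=\frac12(q^0(x)+q^0(-x))-q^0(0)$. Polarization gives $u^TQ^0v\le\Delta$ for $u,v\in\Omega_n$. By Grothendieck's inequality, $\sum Q^0_{ij}\langle u_i,v_j\rangle\le2\Delta$ for all unit vectors $u_i,v_j$. Semidefinite duality then gives a diagonal $D_0$ with $-D_0\preceq Q^0\preceq D_0$ and $\operatorname{tr}D_0\le n/2$. So $Q^0$ has a principal submatrix of order at least $n/2$ and norm at most $1$.

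Let $T$ be the least number such that $T\ge\delta^4n$ and $\{q\le T\}$ has density at least $e^{-k}$. Then $Q^0$ is flat. Call a vertex *exceptional* if $q(x)<T-\delta^4n$. There are at most $2^ne^{-k}$ exceptional vertices.

Lemmas 6 and 7 give at least $n/32$ indices on which $Q$ agrees off the diagonal with $M=L+E$, where (5) holds and $L\succeq-\nu\,\mathrm{Id}$. On these indices, split $L=L_+-L_-$ into its positive and negative parts, and put $K=L_-+(E^2)^{1/2}$. Then

$$-K\preceq M-L_+\preceq K,\qquad\|K\|\le\nu+s,\qquad\operatorname{tr}K\le r(\nu+s).$$

Let $j=\lceil6r\Lambda\rceil$, which is at most $n/128$ for small $\delta$. Lemma 8 gives a set $I$ of $j$ indices with $\|K_{II}\|\le\omega:=C\delta\Lambda^2(s+\delta^2)$. Thus $P=M_{II}+2\omega\,\mathrm{Id}$ satisfies

$$\omega\,\mathrm{Id}\preceq P\preceq(L_+)_{II}+3\omega\,\mathrm{Id}. \tag{10}$$

Choose $d_i$ for $i\in I$ so that $(Q+D)_{II}=P$. Since $P\succ0$, sufficiently large values of the other $d_i$ give a convex extension $p$.

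Partition the nonexceptional vertices according to their coordinates outside $I$ and their cell for $(L_+)_{II}$. There are at most $2^{n-j}e^{3r\Lambda}\le2^ne^{-k}$ parts. If $y$ lies in the convex hull of a part, then (2), (7) and (10) give

$$p(y)\ge T-10\delta^4n-3\omega j.$$

Since $sn=T\Lambda/\delta$, we have

$$3\omega j\le C\delta^2\Lambda^3(s+\delta^2)n=C\delta\Lambda^4T+C\delta^4\Lambda^3n.$$

For small $\delta$ the first term is at most $T$. Therefore $p(y)\ge-C\delta^4\Lambda^3\Delta$.

Each exceptional vertex forms a part by itself, on which $p=q\ge0$. By Lemma 2, at most $2^{n+1}e^{-k}\le2^{(1-\delta/2)n}$ ellipsoids give relative error $C\delta^4\Lambda^3$. Take $\delta=c\epsilon^{1/4}\ln^{-3/4}(1/\epsilon)$ with $c$ small. For small $\epsilon$ this error is at most $\epsilon$, and $k=\delta n\ge2$. □

## 4 Examples

The first example has explicit data and concerns exact bounds, with no rounding of the bound to an integer.

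*Example 1* Let $n$ be even and $q(x)=x^TQx$ with $Q_{ij}=n^2+i+j$. This is a MAX-CUT instance whose matrix has rank two. We claim that

$$N(q,0)\ge\tfrac12\binom n{n/2}\ge c\,2^n/\sqrt n.$$

With $a=(1,\dots,n)^T$ we have $q(x)=n^2(\mathbf 1^Tx)^2+2(\mathbf 1^Tx)(a^Tx)$. At a vertex, $\mathbf 1^Tx$ is even and $|a^Tx|\le n^2$. Hence $V^*=0$, and all $\binom n{n/2}$ vertices with $\mathbf 1^Tx=0$ are optimal. By Lemma 1, it suffices to show that no three of them form a $0$-certified set.

Suppose that distinct $x^1,x^2,x^3$ do. Let $y$ and $\Sigma$ be their mean and covariance. Let $I_j$ be the set of coordinates at which $x^j$ differs from the other two, and let $I=I_1\cup I_2\cup I_3$. At most one $I_j$ is empty, so assume $I_1,I_2\neq\emptyset$.

The minimization in (3) reduces to the indices in $I$, where it is strictly feasible. Since $q(y)=Q\cdot\Sigma=0$, the matrix $\Sigma_{II}$ is optimal. So there is a diagonal $D$ with $Q_{II}+D\succeq0$ and $(Q_{II}+D)\Sigma_{II}=0$. For each difference $u$ of the three points, this says that $(a^Tu)\mathbf 1+Du=0$ on $I$.

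The difference $x^1-x^3$ vanishes on $I_2$ and nowhere else in $I$. This forces first $a^Tu=0$, and then $D=0$ on $I_1\cup I_3$. In the same way, $x^2-x^3$ gives $D=0$ on $I_2$. Thus $Q_{II}\succeq0$. But every principal $2\times2$ minor of $Q$ equals $-(i-j)^2<0$, a contradiction.

The second example, a variant of Jeroslow's parity construction [9], compares ellipsoids with branching on variables.

*Example 2* Let $\epsilon$ be small, let $n\ge1/\epsilon$, and let $b$ be the largest odd integer with $b^3\le1/\epsilon$. Consider unweighted MAX-CUT on $g=\lfloor n/b\rfloor$ disjoint cliques $B$ of size $b$, with the remaining vertices isolated:

$$q(x)=\sum_B\left((\mathbf 1^Tx_B)^2-1\right).$$

Here $V^*=0$ and $\Delta\le gb^2$. The set $\mathcal Z$ of vertices with all block sums equal to $1$ has density at least $(b+1)^{-g}$.

Consider a face of the cube that meets $\mathcal Z$. Call a block *open* if the face allows at least two patterns of sum $1$ on it. Such a block has an allowed pattern with free coordinates $x_i=1$ and $x_j=-1$. In (3), replace both by $-\frac12$ and take $Z=\frac34(e_i-e_j)(e_i-e_j)^T$ on the block. The block then contributes $-1$, while each block that is not open can contribute $0$.

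A $(-\epsilon\Delta)$-certified face therefore has at most $\epsilon gb^2$ open blocks. It contains at most $2^{\epsilon gb^3+b}\le4^g$ points of $\mathcal Z$. Hence every tree that branches on variables and reaches accuracy $\epsilon$ with the basic semidefinite bound has at least

$$2^n(4b+4)^{-g}\ge2^{(1-C\epsilon^{1/3}\ln(1/\epsilon))n}$$

leaves. For each sufficiently small fixed $\epsilon$, Theorem 2 gives an ellipsoidal cover of the same instance that is smaller by a factor exponential in $n$.

## 5 Conclusion

We have studied how far the choice of axis-parallel ellipsoids can improve conic approximation for binary quadratic programs. For small $\epsilon$ and $n\ge\epsilon^{-1/2}$, the best cover saves a fraction $\epsilon^{1/4}$ of the exponent of complete enumeration in the worst case, up to logarithmic factors. For $n\ge1/\epsilon$, branching on variables with the basic semidefinite bound saves at most $O(\epsilon^{1/3}\ln(1/\epsilon))$. The ellipsoidal relaxation therefore has a provable worst-case advantage, but no partition rule keeps its growth rate away from $2^n$ as the tolerance tends to zero.

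The constants in (1) are too large to say anything about the tolerance $10^{-3}$ used in the experiments of [19]. The exact logarithmic factor remains open, as does the effect of adding triangle inequalities.
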